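# A Short Proof and a Correction of the Charnes–Kirby Decision Rule Theorems for the Triangular E Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Charnes and Kirby stated that an optimal decision rule for the triangular E model is, piece by piece, either zero or determined by holding a conditional density constant. As printed, this is false for three periods. A corrected statement is proved here by one exchange between two sets of histories. It covers each period after the first whose net profit coefficient is nonzero. It applies wherever the conditional distribution is differentiable, no range bound is active, and the affected decisions with tight nonnegativity constraints stay away from zero.

Their reduction to n one-variable problems is obtained from one inequality. Here the random variables are independent and bounded above, the data are integrable, the nonnegativity constraints are dropped, and each left-hand side is confined to the range of its random variable. In the main case their explicit solution is shown to be correct for unimodal densities, but not in general.

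## 1. INTRODUCTION

In a 1966 report [1], cited below as CK, Charnes and Kirby studied an n-period chance-constrained program with one new decision in each period. The principal structural result, CK Theorem 3, asserts that the optimal rules are piecewise linear in a specified sense. CK Theorem 6 specializes this to independent random variables and reduces the program to n problems in one variable. The proofs use coverings by rectangles, the Euler equation of an isoperimetric problem, a Lagrange multiplier argument, backward induction, and a linear program.

This paper gives short, self-contained proofs of corrected forms of both theorems. **It does not prove the printed statements in full, because they do not hold in full.** Appendix A gives a problem that meets all the assumptions of CK and whose unique optimal rule violates CK Theorem 3. Appendix B shows that, in its main case, CK Theorem 6 has no optimal rule to describe unless the decisions are bounded, and that it can fail when they are.

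Theorem 1 repairs CK Theorem 3. Apart from a nonzero profit coefficient and the choice of a root, the only change is to exclude histories after which a later, tightly constrained decision can come arbitrarily close to zero. No such exclusion arises in the last period, and hence none in a two-period problem. Nor does it arise in the case of CK Theorem 4, where no nonnegativity constraint is tight. Theorem 2 repairs CK Theorem 6 and determines exactly when the CK formula is optimal. Neither proof uses rectangles, variational theory, or induction.

The change of variables in Sec 2 comes from Appendix B of CK. That appendix gives the simplest earlier argument known to us, but it covers only CK Theorem 4 and still relies on the variational analysis. The exchange in Sec 3 is of the kind used by Neyman and Pearson [2]. The inequality in Sec 4 is Everett's multiplier bound [3], and mixing two maximizers of a Lagrangian is a standard device, used for chance constraints by Ono et al [4].

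Walkup and Wets [5] showed that piecewise linearity can fail at the second of three stages in programs with recourse. Appendix A is in the same spirit, and no priority is claimed for that phenomenon. Related difficulties with decision rules are treated by Eisner, Kaplan, and Soden [6] and by Garstka and Wets [7].

## 2. STATEMENT OF THE PROBLEM

Let $b_1,\dots,b_n$ have a joint density. The *history* at period $j$ is $h_j=(b_1,\dots,b_{j-1})$. A decision rule $X_j$ is an integrable function of $h_j$, so $X_1$ is a constant. Put

$$U_j=\sum_{k\le j}a_{jk}X_k+\omega_j(h_j),$$

where the $a_{jk}$ are constants, $a_{jj}\ne0$, and the $\omega_j$ are given measurable functions.

The $j$th constraint of CK is $P(U_j+d_jb_j\le0)\ge\alpha_j$ with $d_j\neq0$. After $-d_jb_j$ is renamed $b_j$, it reads $P(U_j\le b_j)\ge\alpha_j$. Let $F_j$ be the conditional distribution function of $b_j$ given $h_j$. It is continuous, and $f_j$ denotes its derivative where that exists. The problem is

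maximize

$$\sum_{j=1}^n c_jE(X_j)$$

subject to

$$E\,F_j(U_j)\le1-\alpha_j,\qquad P(X_j\ge0)\ge\beta_j,\qquad L_j\le U_j\le M_j,\qquad j=1,\dots,n.\tag{1}$$

The *range bounds* $L_j$ and $M_j$ are given and may be infinite. The problem stated in CK has $L_j=-\infty$ and $M_j=+\infty$. The one solved in Sec 6 of CK tacitly has $L_j$ and $M_j$ at the ends of the support of $b_j$. Problem 1 includes both.

Let $(r_{ij})$ be the inverse of the lower triangular matrix $(a_{ij})$, so that $X_i=\sum_{j\le i}r_{ij}(U_j-\omega_j)$. Define the *net profit coefficient*

$$\gamma_j=\sum_{i\ge j}c_ir_{ij}.$$

Suppose a bounded function $\delta(h_j)$ is added to $U_j$ and every other $U_i$ is held fixed. Then

$$X_i\text{ changes by }r_{ij}\delta\ \ (i\ge j),\qquad\text{the objective changes by }\gamma_jE(\delta).\tag{2}$$

Of the constraints $E\,F_i(U_i)\le1-\alpha_i$, only the $j$th is affected.

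## 3. THE n-PERIOD PROBLEM

Fix an optimal solution $X$ of Problem 1 and a period $j\ge2$. Call period $i$ *tight* if $P(X_i\ge0)=\beta_i>0$. Call a history $h_j$ *free* if $F_j$ is differentiable at $U_j$ and, for some $\eta>0$,

(a) $L_j+\eta\le U_j\le M_j-\eta$;

(b) $P(|X_i|>\eta\mid h_j)=1$ for each tight period $i\ge j$ with $r_{ij}\ne0$.

### Theorem 1

*Let $j\ge2$ and $\gamma_j\ne0$. There is a constant $T_j$ such that $f_j(U_j)=T_j$ at almost every free history. That is,*

$$X_j=\frac1{a_{jj}}\Big(f_j^{-1}(T_j)-\omega_j-\sum_{k<j}a_{jk}X_k\Big)\tag{3}$$

*at those histories, where $f_j^{-1}(T_j)$ denotes a root of $f_j(u)=T_j$.*

**Proof.** Drop the subscript $j$. Call a set of histories *safe* if (a) and (b) hold on it with a single $\eta$.

A uniformly small change $\delta$, supported on a safe set of small enough probability, preserves all range and nonnegativity constraints. Indeed, (a) protects the range bounds. By (b) and Eq 2, the decisions of tight periods keep their signs almost surely. Every other nonnegativity constraint is vacuous or has a positive margin, which a set of small enough probability cannot use up. Since the history has a density, any set of histories has subsets of every smaller probability.

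Let $\gamma<0$. If the free histories had positive probability, they would contain a safe set of small positive probability. Lowering $U$ slightly on that set would be feasible and would raise the objective. Hence the free histories form a null set, and there is nothing to prove.

Let $\gamma>0$, and suppose that $f(U)$ is not almost surely constant on the free histories. Then there are numbers $0<s<t$ such that $f(U)<s$ and $f(U)>t$ each hold on a set of free histories of positive probability. By the definition of the derivative and countable additivity, these two sets contain safe sets $B$ and $C$ of positive probability on which, for some $\eta>0$ and all $0\le x\le\eta$,

$$F(U+x)-F(U)\le sx\ \text{ on }B,\qquad F(U)-F(U-x)\ge tx\ \text{ on }C.$$

Shrink $B$ and $C$ until they have the same small probability $\pi>0$. For small $\varepsilon>0$, raise $U$ by $\varepsilon t$ on $B$ and lower it by $\varepsilon s$ on $C$. Then $E\,F(U)$ changes by at most

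$$\pi(s\cdot\varepsilon t-t\cdot\varepsilon s)=0,$$

so the new rule is feasible. By Eq 2 the objective rises by $\gamma\pi\varepsilon(t-s)>0$, a contradiction. ∎

The proof makes only uniformly small changes in $X_j,\dots,X_n$. It therefore applies also to local optima in the uniform norm, and to optima with the earlier decisions held fixed.

**Corollary 1.** *Suppose there are no range bounds, $j\ge2$, $\gamma_j\ne0$, and $F_j$ is almost surely differentiable at $U_j$. If no period after $j$ is tight, then almost surely either $X_j=0$ or Eq 3 holds. If period $j$ is not tight either, then Eq 3 holds almost surely.*

**Proof.** Condition (a) is automatic. Condition (b) can concern only $i=j$, where it says that $X_j\ne0$. ∎

The differentiability required here is also required in CK, in its Appendix A. For $j=n$ the assumption on later periods is vacuous and $\gamma_n=c_n/a_{nn}$. The first assertion then gives the alternative of CK Theorems 1 and 2, and of CK Theorem 3 when $n=2$. The second assertion gives that of CK Theorem 4.

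No covering is needed. On any rectangle where $X_j$ has no zero, Corollary 1 gives Eq 3 almost surely, and the same constant serves for all such rectangles. CK takes $f_j^{-1}(T_j)$ to be the largest root. Appendix B shows that this convention must be dropped, and that the assumption $\gamma_j\ne0$ is needed.

## 4. INDEPENDENT RANDOM VARIABLES

Throughout this section, assume the following:

(i) The $b_j$ are independent and the $\omega_j$ are integrable.

(ii) The nonnegativity constraints are dropped. A solution found in this way that happens to satisfy them is also optimal when they are restored.

(iii) $L_j$ and $M_j$ are the ends of the support of $b_j$, and $M_j<\infty$. The value $L_j=-\infty$ is allowed.

The objective now equals $\sum_j\gamma_jE(U_j)$ plus a constant, so Problem 1 separates into n problems. With the subscript $j$ omitted and $p=1-\alpha$, each has the form

maximize

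$$\gamma E(U)$$

subject to

$$E\,F(U)\le p,\qquad L\le U\le M.\tag{4}$$

The decisions are recovered from $X_j=(U_j-\omega_j-\sum_{k<j}a_{jk}X_k)/a_{jj}$.

Let $q(D)$ be the largest $u\in[L,M]$ with $F(u)=D$. The value $D=0$ is excluded when $L=-\infty$. The following cases are immediate.

- If $\alpha=1$ or $\gamma<0$, the solution is $U=L$. There is none if $L=-\infty$.
- If $\gamma=0$, every feasible $U$ is optimal.
- If $\gamma>0$ and $\alpha<1$, and either $j=1$ or $\alpha=0$, the solution is $U=q(p)$.

The main case is $j\ge2$, $\gamma>0$, $0<\alpha<1$. For $0\le D\le p$, let $U_D$ denote any rule equal to $q(D)$ with probability $\alpha/(1-D)$ and to $M$ otherwise. It is feasible, since $E\,F(U_D)=p$. CK Theorem 6 proposes $U_D$, with $D$ a solution of

maximize

$$E(U_D)=\frac{\alpha}{1-D}\,q(D)+\Big(1-\frac{\alpha}{1-D}\Big)M$$

subject to

$$0\le D\le p.\tag{5}$$

Define the convex function of one variable

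$$\varphi(\lambda)=\max_{L\le u\le M}\{u+\lambda(p-F(u))\},\qquad\lambda\ge0.$$

The maximum is attained even if $L=-\infty$, because the expression in braces is continuous and at most $u+\lambda p$.

### Theorem 2

*Assume (i)–(iii), $j\ge2$, $\gamma>0$, and $0<\alpha<1$. Then $\varphi$ has a minimizer $\lambda>0$. Let $K$ be the set of points $u$ at which $\varphi(\lambda)$ is attained.*

*(a) A rule $U$ is optimal for Problem 4 if and only if $U\in K$ almost surely and $E\,F(U)=p$. Some optimal rule takes at most two values.*

*(b) Some $U_D$ is optimal if and only if $K$ contains $M$ or a point with $F(u)=p$. In that case $U_D$ is optimal exactly when $D$ solves Problem 5.*

*(c) The condition in (b) holds if the density is unimodal, that is, nondecreasing on $(L,\mu)$ and nonincreasing on $(\mu,M)$ for some $\mu\in[L,M]$. If it is strictly monotone on these intervals, every optimal rule is a $U_D$.*

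**Proof.** The function $\varphi$ is Lipschitz. It tends to infinity with $\lambda$, because $F(u)<p$ for some $u$. Hence it has a minimizer $\lambda\ge0$.

Let $\lambda_k\to\lambda$, and let $u_k$ attain $\varphi(\lambda_k)$. Then

$$u_k+\lambda_k(p-F(u_k))\ \ge\ \varphi(\lambda)\ \ge\ u_k+\lambda(p-F(u_k)).$$

The first inequality shows that the $u_k$ are bounded and that their limit points lie in $K$. The two together give $(\lambda_k-\lambda)(p-F(u_k))\ge0$.

Taking $\lambda_k$ to decrease strictly to $\lambda$ yields $u^-\in K$ with $F(u^-)\le p$. This rules out $\lambda=0$, for which $K=\{M\}$. Taking $\lambda_k$ to increase strictly to $\lambda$ then yields $u^+\in K$ with $F(u^+)\ge p$.

(a) Every feasible $U$ satisfies

$$E(U)\ \le\ E\{U+\lambda(p-F(U))\}\ \le\ \varphi(\lambda).\tag{6}$$

Equality holds throughout exactly when $E\,F(U)=p$ and $U\in K$ almost surely. Since $b_1$ has a density, a function of $b_1$ can take the values $u^-$ and $u^+$ in proportions that make $E\,F(U)=p$. Thus the bound is attained.

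(b) Each $u\in K$ equals $q(F(u))$, since a larger point with the same value of $F$ would do better. If $M\in K$, choose $u^+=M$, and the rule just constructed is a $U_D$. If $K$ contains a point with $F(u)=p$, the corresponding constant rule is $U_p$.

Conversely, suppose $U_D$ is optimal. By (a), $M\in K$ if $D<p$, and $q(p)\in K$ if $D=p$. The last assertion follows because Problem 5 selects the best of the feasible rules $U_D$.

(c) The function $u-\lambda F(u)$ is concave on $[L,\mu]$ and convex on $[\mu,M]$. If $M\notin K$, convexity excludes $(\mu,M)$ from $K$, and concavity then makes $K$ an interval. This interval contains $u^-$ and $u^+$, and hence a point with $F(u)=p$.

In the strict case, $K$ has at most one point in $[L,\mu]$ and none in $(\mu,M)$. So $K\subseteq\{u^-,M\}$, and by (a) every optimal rule is a $U_D$ with $D=F(u^-)$. ∎

## APPENDIXES

### Appendix A. A COUNTEREXAMPLE FOR THREE PERIODS

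Let $b_1,b_2,b_3$ be independent, each with density $2u$ on $[0,1]$. Consider the problem

maximize

$$E(X_1+2X_2+X_3)$$

subject to

$$P(X_1\le b_1)\ge1,\qquad P(X_2\le b_2)\ge\tfrac12,\qquad P(X_2+X_3-b_1\le b_3)\ge1,$$

$$P(X_j\ge0)\ge1,\qquad j=1,2,3.$$

The constraints force $X_1=0$ and $X_2+X_3\le b_1$ almost surely. Hence $2X_2+X_3\le2b_1$, with equality only if $X_2=b_1$ and $X_3=0$. This rule is feasible, since $P(b_1\le b_2)=\frac12$. The optimal solution is therefore $(0,b_1,0)$, and it is unique up to null sets.

The sign conventions of CK are satisfied, and its regularity conditions i–v hold with one rectangle in each period. All $\gamma_j$ equal 1. Imposing the range bounds $0\le U_j\le1$ leaves the solution unchanged.

Nevertheless $X_2>0$ almost surely, and $f_2(U_2)=2b_1$ is constant on no set of positive probability. Thus CK Theorem 3 is false, and the later periods cannot be omitted from condition (b) of Sec 3. The induction in CK breaks down at its Problem 13. That problem omits the later chance constraints, although the current decision enters them wherever a later rule is zero.

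The failure does not depend on having some $\alpha_i=1$. Keep the objective and the nonnegativity constraints, and replace the other three by

$$P(X_1\le b_1)\ge\tfrac34,\qquad P(X_2\le b_2)\ge\tfrac78,\qquad P(X_3-X_2+b_1\le b_3)\ge\tfrac78.$$

For $X_2,X_3\ge0$,

$$F(X_2)+F(X_3-X_2+b_1)\ge b_1^2/2,$$

with equality only at $X_2=b_1/2$ and $X_3=0$. Since $E(b_1^2/2)=\frac18+\frac18$, this is the only feasible choice of $X_2$ and $X_3$. Again $f_2(U_2)=b_1$ is constant on no set of positive probability.

### Appendix B. THE OTHER RESTRICTIONS

In these examples the $b_j$ are independent, the $\omega_j$ are integrable, the nonnegativity constraints are dropped, and $j\ge2$.

**The upper bound.** Let $\gamma>0$ and $\alpha<1$, and remove the upper range bound from Problem 4. Put $U=N$ with probability $p/2$. Elsewhere put $U=u_0$, where $F(u_0)=p/2$. This rule is feasible for all large $N$, and $E(U)\to\infty$ as $N\to\infty$. So no optimal rule exists. A finite upper bound is implicit in CK Theorem 6, which uses the value $F^{-1}(1)$.

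**The shape of the density.** In Problem 4 let $\gamma>0$ and $\alpha=\frac12$, and let the density be $|u|$ on $[-1,1]$. Write $D=(1-s^2)/2$ with $0\le s\le1$. Then $q(D)=-s$ and

$$E(U_D)=\frac{s^2-s}{1+s^2}\le0.$$

The rule equal to $-1$ with probability $\frac15$ and to $\frac12$ with probability $\frac45$ has $E\,F(U)=\frac45\cdot\frac58=\frac12$ and $E(U)=\frac15$. It is feasible and better than every rule proposed by CK Theorem 6.

**The choice of root.** In Problem 4 let $\gamma>0$ and $\alpha=\frac78$, and let the density be $\min(u,2-u)$ on $[0,2]$. The function $u-2F(u)$ has its unique maximum on this interval at $u=\frac12$, where $F(u)=p$. The bound in Eq 6, taken with $\lambda=2$, shows that $U=\frac12$ is the unique optimal rule. But the largest root of $f(u)=f(\frac12)$ is $\frac32$.

**The net profit coefficient.** If $\gamma_j=0$, every feasible $U_j$ is optimal, so $f_j(U_j)$ need not be constant on any set of positive probability.
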